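# Gaussian Weights Give Sparse Posteriors at the Unit Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact posterior of deep ReLU networks whose weights and biases are i.i.d. Gaussian with a fixed variance. The first hidden layer is narrow, and the others have a width $N$ that may be any power of the sample size $n$. Under the prior, order $N$ units are nonlinear. Our main result is that the posterior is sparse. For a piecewise linear regression function, all but $\mathrm{polylog}(n)$ units are identically zero or linear outside a negligible set of inputs, and the squared error is $\mathrm{polylog}(n)/n$. For Hölder functions, the number of nonlinear units obeys the bound known for the number of weights under spike-and-slab priors. Sparsity increases with depth: up to fixed powers of $n$, networks with two, three and four hidden layers keep $N^{2/3}$, $N^{1/3}$ and $N^0$ nonlinear units. Sparsity and consistency are both lost when the width of the first layer passes $n$, up to logarithmic factors.

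## 1 Introduction

The default prior for a Bayesian neural network makes all weights independent centered Gaussians. It corresponds to weight decay, and nothing in it is designed to select a small model. A basic question is whether it selects one anyway.

Vladimirova et al. (2019) proposed to look for the answer in the units rather than the weights. They showed that a unit in layer $\ell$ has a sub-Weibull prior with tail parameter $\ell/2$. They read this as an approximate $\mathcal L^{2/\ell}$ penalty, which suggests that depth makes the units sparse. That reading rests on marginal priors and on the posterior mode. They left open what happens under the full posterior.

This paper addresses that question for the same prior. For an input $x\in[0,1]^d$ and $\phi(u)=\max(u,0)$, let

$$h^{(0)}=(1,x),\qquad g^{(\ell)}=W^{(\ell)}h^{(\ell-1)},\qquad h^{(\ell)}=\big(1,\phi(g^{(\ell)})\big),\qquad f=w^{\rm out}\cdot h^{(L)}, \tag{1}$$

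for $1\le\ell\le L$. The constant coordinate, indexed by $0$, carries the biases. The first hidden layer has $H$ units and each later one has $N$.

A unit whose pre-nonlinearity never changes sign is zero or linear, so it can be absorbed into the weights of the other units. The size that matters is the number of remaining, *nonlinear*, units.

**Contributions.**

(i) Theorem 3.1 shows that, when the first layer is narrow, the posterior number of nonlinear units is governed by the regression function and not by $N$. If that function is piecewise linear, the ordinary posterior learns it at a nearly parametric rate, at any polynomial width.

(ii) Theorem 4.1 determines the power of $N$ in the number of nonlinear units at small depth. This gives a precise sense in which depth sparsifies.

(iii) Theorem 4.2 shows that a condition on the first layer is necessary, and locates the threshold at $H\approx n$.

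Section 2 reviews earlier work. Section 3 contains the main theorem and the two prior estimates behind it. Section 4 interprets them as a penalty and proves (ii) and (iii). Technical lemmas are proved in the appendix.

## 2 Related work

The prior law of the units is well understood at a single input. Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021) computed it, and Vladimirova et al. (2021a,b) refined its tails and studied dependence. With variances of order $1/N$, wide networks approach Gaussian processes (Neal, 1996), also after conditioning on data (Hron et al., 2020). Narrow layers turn this limit into a deep Gaussian process (Agrawal et al., 2020). Under priors with densities of the usual kind, the number of kinks along a line grows with the number of units (Hanin and Rolnick, 2019).

Posterior sparsity has mostly been obtained by building it into the prior. For spike-and-slab weights, Polson and Ročková (2018) proved that the posterior keeps at most about $n\varepsilon_n^2$ weights, where $\varepsilon_n$ is the contraction rate. Overparameterized networks adapt to smoothness under suitably scaled heavy-tailed weights (Castillo and Egels, 2025; Agapiou et al., 2026). Adaptation can also come from a random width (Nguyen et al., 2026). Kong and Kim (2025) obtained near-minimax rates for Gaussian weights, with a width that is tuned or random and stays below $\sqrt n$ in the tuned case.

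The closest results exploit redundancy. Nagayasu and Watanabe (2023) bounded the leading term of the free energy of a fixed overparameterized ReLU network by the size of the true one. Buzaglo et al. (2024) showed that a random quantized network copies a narrow teacher at a cost linear in its own width. Switching off surplus units costs at least a constant per unit, which is too much once $N\ge n$. We use that device only in the first layer, and our cost is logarithmic in $N$. To our knowledge, sparsity of the exact posterior of a deep network with i.i.d. Gaussian weights has not been proved before.

Several tools are borrowed. The selection mechanism is the Occam factor of MacKay (1992). Passing a signal through always-active ReLUs is standard (e.g. Hanin and Sellke, 2017). Lemma 3.1 uses the evidence bound of Ghosal et al. (2000), and our treatment of fractional posteriors follows Bhattacharya et al. (2019). Lemma A.1 applies the small-ball method (Koltchinskii and Mendelson, 2015). Lemma A.2 quantifies the familiar proof that ReLU features are independent, which isolates one kink at a time (e.g. Du et al., 2019).

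## 3 Bayesian neural networks have few nonlinear units a posteriori

### 3.1 Assumptions on the network and the data

Under the prior $\Pi$, all entries of $W^{(1)},\dots,W^{(L)},w^{\rm out}$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. We observe

$$Y_i=f_0(X_i)+\xi_i,\qquad 1\le i\le n,$$

where $f_0$ is bounded and the $\xi_i$ are i.i.d. standard Gaussian. The $X_i$ are i.i.d. and independent of the noise. Their law $P_X$ has a density on $[0,1]^d$ lying between two positive constants. The posterior uses this Gaussian likelihood, with no clipping of $f$.

We let $n\to\infty$ and assume, for an arbitrarily large fixed $A$,

$$d\le H\le N,\qquad n\le N\le n^A,\qquad 2\le L\le(\log n)^A. \tag{2}$$

Constants $c,C>0$ do not depend on $n,H,N,L$ and may change between lines. We write $a=\tilde O(b)$ if $a\le(\log n)^Cb$ for large $n$. An event holds *a posteriori* if its posterior probability tends to one in probability. The Euclidean norm is $|\cdot|$, and

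$$\|g\|_X^2=\sum_{i=1}^ng(X_i)^2,\qquad \mathcal E(f)=\int\min\{1,(f-f_0)^2\}\,dP_X.$$

**Definition 3.1 (Nonlinear units).** Let $I(p)=\{x\in[0,1]^d:\prod_i\min(x_i,1-x_i)>p\}$. We denote by $S(p)$ the number of hidden units, over all layers, whose pre-nonlinearity takes both positive and negative values on $I(p)$.

The set $I(p)$ is convex. For small $p$, its complement in the cube has volume at most $Cp\log^{d-1}(1/p)$.

**Definition 3.2 (Budget).** A deterministic sequence $\Gamma\ge\log n$ is a *budget* if $\Pi(\|f-f_0\|_X^2\le\Gamma)\ge e^{-\Gamma}$ with probability tending to one over the design.

Any sequence larger than a budget is a budget.

**Lemma 3.1.** *Let $\Gamma$ be a budget, and let $Z$ be the prior mean of the likelihood ratio of $f$ to $f_0$. Then $Z\ge e^{-2\Gamma}$ with probability tending to one. Moreover:*

*(a) An event depending on the weights and the design, with prior probability at most $e^{-3\Gamma}$, fails a posteriori.*

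*(b) If $\Gamma\le n$, then $\|f-f_0\|_X^2\le40\sqrt{n\Gamma}$ a posteriori.*

The proof is in the appendix.

### 3.2 Main theorem

**Theorem 3.1 (Sparse units).** *Assume (2) and $H\le(\log n)^A$.*

*(a) Let $f_0$ be any fixed ReLU network with $D\ge1$ hidden layers, and let $L\ge D+4$. There is $p=\tilde O(1/n)$ such that, a posteriori,*
$$S(p)=\tilde O(1)\qquad\text{and}\qquad\mathcal E(f)=\tilde O(1/n).$$

*(b) Let $f_0$ be the restriction of a $\beta$-Hölder function on $[-1,1]^d$, with $\beta>0$, and put $\varepsilon_n=n^{-\beta/(2\beta+d)}$. Let $N\ge n^2$ and $L\ge\log^2n$. There is $p=\tilde O(\varepsilon_n^2)$ such that, a posteriori,*
$$S(p)=\tilde O(n\varepsilon_n^2).$$
*If the likelihood is raised to any fixed power $\alpha\in(0,1)$, the resulting posterior concentrates on $\mathcal E(f)=\tilde O(\varepsilon_n^2)$.*

*Proof.* The proof combines two statements about the prior, given in Section 3.3. Theorem 3.2 provides a small budget. Theorem 3.3 shows that networks with many nonlinear units exceed it.

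*Budgets.* In case (a), Theorem 3.2 with $\varepsilon=n^{-1/2}$ gives a budget $\Gamma=\tilde O(1)$.

In case (b) we use Theorem 1 of Kong and Kim (2025). It states that for every large integer $M$, some ReLU network of depth $O(\log M)$ and width $O(M^d)$, with parameters bounded by a constant, is within $O(M^{-2\beta})$ of $f_0$ uniformly. Take $M=\lceil n^{1/(4\beta+2d)}\rceil$. In the notation of Theorem 3.2 this gives $D=O(\log n)$, $K^2=O(n\varepsilon_n^2)$ and $R\le N^{D+1}$. The last term of (3) is then at most one, so there is a budget $\Gamma=\tilde O(n\varepsilon_n^2)$.

In both cases we may take $\Gamma\ge H$.

*Sparsity.* Since $L\ge5$ and $N\ge n$, the number $\delta$ in (5) is at most $C/N$. In both cases $\Gamma^2\delta\le n^{-a}$ for some $a>0$. By Lemma 3.1(b), $\|f\|_X^2\le n\log n$ a posteriori. Theorem 3.3 with $t=\Gamma$ and Lemma 3.1(a) now give $S(p)=\tilde O(\Gamma)$, with $p=\tilde O(\Gamma/n)$.

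*Rate in (a).* Eliminate the units that are zero or linear on $I(p)$. On $I(p)$, the difference $\Delta=f-f_0$ is then an affine function of $x$ and of $s=\tilde O(1)$ gates. Each gate is the ReLU of an affine function of $x$ and the earlier gates.

The class $\mathcal C$ of such functions is closed under scalar multiplication. Its members have $O(s^2)$ parameters and are evaluated with $O(s^2)$ arithmetic operations and comparisons. Its pseudo-dimension is therefore $V=O(s^4)$ (Anthony and Bartlett, 1999, Theorem 8.4).

Let $J=\{i:X_i\in I(p)\}$ and $\Delta_J=(\Delta(X_i))_{i\in J}$. The vectors $\Delta_J/|\Delta_J|$, for $\Delta\in\mathcal C$, are covered by $(Cn^2)^V$ sup-norm balls of radius $1/n$ (ibid., Theorem 12.2). By a union bound, with probability tending to one, $\xi_J\cdot\Delta_J\le C\sqrt{V\log n}\,|\Delta_J|$ for all $\Delta\in\mathcal C$. The log-likelihood ratio is then at most

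$$-\tfrac14|\Delta_J|^2+CV\log n+\tfrac12\sum_{i\notin J}\xi_i^2 .$$

The last sum has mean $\tilde O(1)$. Since $Z\ge e^{-2\Gamma}$, we get $|\Delta_J|^2=\tilde O(1)$ a posteriori.

Let $\bar\Delta$ be $\Delta1_{I(p)}$ clipped to $[-1,1]$. The same covering bound and Theorem 11.2 of Györfi et al. (2002) give, with probability tending to one and uniformly over $\mathcal C$,

$$\|\bar\Delta\|_{L^2(P_X)}\le2n^{-1/2}\|\bar\Delta\|_X+C\sqrt{V\log n/n}.$$

Since $P_X(I(p)^c)=\tilde O(1/n)$, the bound on $\mathcal E(f)$ follows.

*Rate in (b).* The proof of Lemma 3.1 also bounds the tempered normalizing constant below by $e^{-2\Gamma}$. For each $f$, the $\alpha$-th power of the likelihood ratio has expectation

$$\Big(\int e^{-\alpha(1-\alpha)(f-f_0)^2/2}\,dP_X\Big)^n\le e^{-cn\mathcal E(f)}.$$

So the set $\{cn\mathcal E(f)>3\Gamma\}$ has vanishing tempered posterior mass. ∎

**Remark 3.1.** The prior itself is not sparse. Fix $H$ and two distinct inputs. With probability at least $1-2^{-H}$, their first-layer images form an angle $\theta>0$, whose law does not depend on $N$. The number of second-layer units that change sign between the two inputs is then $\mathrm{Binomial}(N,\theta/\pi)$.

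**Remark 3.2.** One prior covers all cases of the theorem, for instance $H=d$, $N=n^2$ and $L=\lceil\log^2n\rceil$ with standard Gaussian weights. It has no hyperprior and does not depend on $f_0$ or $\beta$.

### 3.3 Intermediate theorems

We use three standard facts about a matrix $W$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries.

- **(G1)** If $W$ is $r\times m$, each of the bounds $\max_{|v|=1}|Wv|\le\sigma(\sqrt r+\sqrt m+\sqrt{2t})$ and $\min_{|v|=1}|Wv|\ge\sigma(\sqrt r-\sqrt m-\sqrt{2t})$ fails with probability at most $e^{-t}$ (Davidson and Szarek, 2001).
- **(G2)** Fix $a\ne0$ and let $W_+$ consist of the rows with $w\cdot a>0$. Their number is binomial with parameter $1/2$. Given this number, multiplying them by independent random signs makes them i.i.d. Gaussian. So (G1) applies to $W_+$ on any fixed subspace.
- **(G3)** A row gives opposite signs to two vectors at angle $\theta$ with probability $\theta/\pi$.

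Let $\mathcal T(D,K,R)$, for $R\ge1$, be the set of ReLU networks with $D\ge1$ hidden layers of width $K$ that are normalized as follows. The weights and bias of each hidden unit have $\ell^1$ norm at most $1$, and those of the output have $\ell^1$ norm at most $R$. By homogeneity, a network of width $K\ge d$ with parameters bounded by $B\ge1$ belongs to $\mathcal T(D,K,(B(K+1))^{D+1})$.

**Theorem 3.2 (Width is almost free).** *There is $C=C(d,\sigma)$ with the following property. If $f^*\in\mathcal T(D,K,R)$, $d\le H\le N$, $N\ge CDK$, $L\ge D+1$ and $0<\varepsilon<1$, then*

$$-\log\Pi\big(\|f-f^*\|_\infty\le\varepsilon\big)\le CH+CD^2K^2\Big(L\log N+\log\frac R\varepsilon\Big)+C^LDKR^2N^{D+3-L}. \tag{3}$$

*Proof.* The idea is to make the first layer tiny. All inputs then look alike, and a typical later unit is zero or linear at no cost. These typical units carry and amplify the outputs of a few special units, which imitate $f^*$.

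Put $m=1+d+DK$, $\varepsilon_1=\varepsilon/(2(D+1)mR)$ and $\tau=C_1^{-L-1}/(N\sqrt m)$, where $C_1(d,\sigma)$ is large. By the choice of $C$, we may assume that $N$ is large and $N\ge64m$.

We expose the layers in order and maintain a list $\psi^{(\ell)}$ of at most $m$ functions on the cube. It starts as $\psi^{(1)}=(1,x)$ and gains $K$ entries in each of the layers $2,\dots,D+1$. We maintain three properties.

- **(P1)** $h^{(\ell)}=M_\ell\psi^{(\ell)}$, where $M_\ell$ has full column rank and singular values between $\tau(\sigma\sqrt N/4)^{(\ell-D-1)_+}$ and $N^\ell$.
- **(P2)** $|h^{(\ell)}(x)-h^{(\ell)}(0)|\le\eta_\ell|h^{(\ell)}(0)|$ for all $x$, where $\eta_\ell=C_1^\ell\tau$.
- **(P3)** The entries created in layer $r+1$ are within $2rm\varepsilon_1$ of the units in layer $r$ of $f^*$.

The units of $f^*$ lie in $[0,1]$, so all entries of the list are bounded by $2$.

For a fresh row $w$, the pre-nonlinearity is $(M_\ell^{\top}w)\cdot\psi^{(\ell)}$. Let $s$ be the least singular value of $M_\ell$, and let $Q$ be a cube of side $b\le1$ inside the centered ball of radius $r$. Bounding the Gaussian density from below gives

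$$\mathbb P(M_\ell^{\top}w\in Q)\ge(cbN^{-L})^m\exp\big(-r^2/(2\sigma^2s^2)\big). \tag{4}$$

*1. First layer.* For $j\le d$, require row $j$ of $W^{(1)}$ to be within $\tau/(d+1)$ of $4\tau(1,e_j)$ in each coordinate. These units are always active. Require all entries of the other rows to be negative, so that those units vanish. This has probability at least $2^{-(d+1)H}(c\tau)^{d(d+1)}$.

The nonzero rows of $M_1$ form a matrix within $\tau$, in operator norm, of the map $(a_0,a)\mapsto(a_0,4\tau(a_0\mathbf 1+a))$. The inverse of that map has norm at most $\sqrt{d+1}+1/(4\tau)\le1/(2\tau)$. This gives (P1). Property (P2) holds because $h^{(1)}$ varies by at most $5\tau\sqrt d$.

*2. Special units.* If $\ell\le D$, the first $K$ rows of $W^{(\ell+1)}$ are called special. Let $c_j^*$ be the coefficient vector of unit $j$ in layer $\ell$ of $f^*$, padded with zeros to match the list. Require

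$$|M_\ell^{\top}w_j/\tau-c_j^*|_\infty\le\varepsilon_1,$$

and append $\phi(g_j^{(\ell+1)})/\tau$ to the list. Its error is at most $2m\varepsilon_1+2(\ell-1)m\varepsilon_1$, which gives (P3). By (4) with $r=2\tau$ and $s\ge\tau$, each special row meets its requirement with probability at least $\exp\{-Cm(L\log N+\log(R/\varepsilon))\}$.

*3. Ordinary units.* Let $E$ be the range of $M_\ell$, with orthogonal projector $P_E$. We require three things of the remaining rows of $W^{(\ell+1)}$:

- their matrix has norm at most $4\sigma\sqrt N$;
- the matrix $W_+$ of those with $w\cdot h^{(\ell)}(0)>0$ satisfies $|W_+v|\ge\sigma\sqrt N|v|/4$ on $E$;
- each satisfies $|w\cdot h^{(\ell)}(0)|>\eta_\ell|P_Ew|\,|h^{(\ell)}(0)|$.

By (G1) and (G2), the first two fail with probability at most $Ce^{-cN}$. The direction of $P_Ew$ is uniform on the sphere of $E$, so the third fails with probability at most $CN\eta_\ell\sqrt m\le C/C_1$. All three therefore hold with probability at least $1/2$, independently of the special rows.

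By (P2), no ordinary unit then changes sign. Up to the order of its rows, $M_{\ell+1}$ is block diagonal. The block acting on the old entries consists of the bias row, $W_+M_\ell$ and zero rows. The block acting on the new entries, if there are any, is $\tau I$. This gives (P1).

Next, $|h^{(\ell+1)}(0)|\ge\sigma\sqrt N|h^{(\ell)}(0)|/4$, while $h^{(\ell+1)}$ varies by at most $4\sigma\sqrt N\eta_\ell|h^{(\ell)}(0)|+2\tau\sqrt K$. Since $|h^{(\ell)}(0)|\ge1$, the ratio is at most $16\eta_\ell+8\tau/\sigma\le\eta_{\ell+1}$. This gives (P2).

*4. Output.* Require $M_L^{\top}w^{\rm out}$ to be within $R\varepsilon_1$ of the padded output coefficients of $f^*$, in each coordinate. Then $\|f-f^*\|_\infty\le2(D+1)mR\varepsilon_1=\varepsilon$. We apply (4) with $r=2R$ and $s^2\ge\tau^2(\sigma^2N/16)^{L-D-1}$. Its exponential factor produces the last term of (3).

Multiplying the conditional probabilities of all the steps proves the theorem. ∎

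The second estimate goes in the opposite direction. Define

$$\kappa=\frac{\sigma^2N}{64},\qquad\delta=\frac1N+\Big(\frac n{\kappa^{L-1}}\Big)^{1/3}. \tag{5}$$

**Theorem 3.3 (Nonlinear units are expensive).** *Assume (2). Let $t$ be a sequence with $\max(H,\log n)\le t\le n/(\log n)^{d+3}$, and put $p=(\log n)^{d+2}t/n$. With probability tending to one over the design,*

$$\Pi\Big(\|f\|_X^2\le n\log n\ \text{ and }\ S(p)>(\log n)^C\,Ht^2N\delta\Big)\le e^{-3t}.$$

*If $t^2\delta\le n^{-a}$ for a fixed $a>0$, then $Ht^2$ may be replaced by $H^2t$.*

*Proof.* Let $u(x)=h^{(1)}(x)/|h^{(1)}(x)|$. Call inputs $x_1,\dots,x_k$ a *$\zeta$-chain* if

$$|u(x_i)-u(x_j)|\ge\zeta|i-j|\qquad\text{for all }i,j.$$

Take $k=\lceil8t\rceil$ and $\zeta=\delta\log^3n$. Except with probability $e^{-4t}$, we have $|h^{(1)}|^2\le Ct$ on the cube. Condition on such a first layer.

*1. The design contains a $\zeta$-chain of length $k$.* Fix one. Given the hidden layers, the values of $f$ on the chain form a centered Gaussian vector. By Lemma A.2, except with probability $2e^{-4t}$, its covariance has at least $k/2$ eigenvalues above

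$$c\,\kappa^{L-1}\zeta^3/\log^4N\ge9n\log n.$$

A standard Gaussian lies in $[-1/3,1/3]$ with probability less than $1/e$. So $\|f\|_X^2\le n\log n$ has conditional probability at most $e^{-k/2}\le e^{-4t}$.

*2. The design contains no such chain.* By Lemma A.3, $u(I(p))$ has diameter at most $\eta=C\sqrt H\,t^2\zeta$. If $t^2\delta\le n^{-a}$, the same lemma allows $\eta=CH^{3/2}t\zeta$. By Lemma A.4, except with probability $5Le^{-5t}\le e^{-4t}$,

$$S(p)\le H+CL^4\big(N\eta\sqrt H+H+t\big)\log N.$$

Since $N\delta\ge1$, this is the asserted bound.

The exceptional probabilities sum to at most $5e^{-4t}\le e^{-3t}$. ∎

## 4 Regularization of the units

### 4.1 The penalty is a count

Suppose that $H=\tilde O(1)$, $L\ge5$ and $N\ge n^3$. By Theorem 3.3, having $s$ nonlinear units together with a moderate output costs at least about $s$ in negative log prior probability, for $s$ up to about $n$. By Theorem 3.2, imitating a given network with $s=DK$ units costs at most about $s^2$, once the depth is sufficient. Up to logarithms, the effective penalty thus lies between an $\mathcal L^0$ count and its square.

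This supports the conclusion suggested by Vladimirova et al. (2019), with two changes. What becomes sparse is the set of nonlinear units, not the set of nonzero ones. The cause is also different from a marginal tail: wide layers amplify every kink, so every kink incurs an Occam factor.

### 4.2 The effect of depth

A shallow network cannot amplify a few kinks enough to fit the data, and it must keep many.

**Theorem 4.1 (Sparsity increases with depth).** *Assume (2), with $H$ fixed, $N\ge n^{12}$ and $L\in\{2,3,4\}$. Let $f_0$ be a ReLU network with one hidden layer. Suppose that $\inf_g\mathcal E(g)>0$, where $g$ ranges over the networks with one hidden layer of width $H$. Then, a posteriori,*

$$n^{-3}N^{(4-L)/3}\le S(1/\log n)\le n^3N^{(4-L)/3}.$$

For example, $f_0$ may be any piecewise linear function of $x_1$ with more than $H$ kinks in $(0,1)$, since each $g$ has at most $H$ kinks on a line. As $N$ may be an arbitrarily large power of $n$, the exponents of $N$ are exact.

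| Hidden layers | Nonlinear units a posteriori |
|---|---|
| 2 | $N^{2/3}$, within a factor $n^3$ |
| 3 | $N^{1/3}$, within a factor $n^3$ |
| 4 | $N^0$, within a factor $n^3$ |
| 5 or more | at most $\mathrm{polylog}(n)$ |

*Table 1. Theorems 4.1 and 3.1(a) for a regression function with one hidden layer.*

*Proof.* There is a budget $\Gamma\le n^{1-c}$, by Lemma A.6 for $L\le3$ and by Theorem 3.2 for $L=4$. The upper bound follows from Theorem 3.3 and Lemma 3.1, since $N\delta\le Cn^{1/3}N^{(4-L)/3}$.

For the lower bound, write $I=I(1/\log n)$. The networks $g$ form a class of finite pseudo-dimension, so the empirical version of $\mathcal E(g)$ converges uniformly. Only $o(n)$ design points lie outside $I$. By Lemma 3.1(b), the following therefore holds a posteriori:

$$\text{no such }g\text{ is within }1/n\text{ of }f\text{ at all design points in }I. \tag{6}$$

In particular $f$ is not affine on $I$. So $S(1/\log n)\ge1$, which settles $L=4$.

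Let $L\le3$ and $\eta=n^{-2}N^{-(L-1)/3}$, so that $N\eta\ge n^2$. Let $e$ be the value of $u$ at the center of the cube. By Lemma 3.1(a) we may discard events of prior probability $Ce^{-n}$. In particular we may assume $|h^{(1)}|\le C\sqrt n$. Condition on the first layer.

Suppose that $|u(X_i)-e|\le\eta$ for all $X_i\in I$. Lemma A.5 with $t=n$ gives a linear map $\Lambda$ with $|h^{(L)}(X_i)-\Lambda h^{(1)}(X_i)|\le Cn^{-2}$ at these points. Since $w^{\rm out}$ is independent of these residuals, except with probability $e^{-n}$ we have

$$|f(X_i)-w^{\rm out}\cdot\Lambda h^{(1)}(X_i)|\le Cn^{-3/2}\qquad\text{for all }X_i\in I.$$

This contradicts (6).

Otherwise some $X_i\in I$ has $|u(X_i)-e|>\eta$. By (G3) and the Chernoff bound, except with probability $e^{-cN\eta}$, at least $N\eta/7$ second-layer units change sign between $X_i$ and the center. This is the lower bound. ∎

### 4.3 The effect of the first layer

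**Theorem 4.2 (Threshold for the first layer).** *Assume (2), and let $f_0$ and $L$ be as in Theorem 3.1(a).*

*(a) If $H\le n/(\log n)^{d+4}$, then $S(1/\log n)=\tilde O(H^3)$ and $\|f-f_0\|_X^2=o(n)$ a posteriori.*

*(b) If $H\ge n(\log n)^{A+2}$ and $N\ge n^{13}$, then $S(1/\log n)\ge cN$ and $\|f-f_0\|_X^2\ge n/8$ a posteriori.*

*Proof.* (a) Theorem 3.2 gives a budget $\Gamma=CH+\tilde O(1)$. Apply Lemma 3.1 and the first bound of Theorem 3.3.

(b) Let $\Sigma$ be the covariance of $(f(X_i))_i$ given the hidden layers. By (G1), $\Sigma\preceq N^{CL}I$ with prior probability at least $1/2$. Diagonalizing $\Sigma$ gives $\Pi(\|f\|_X^2\le n)\ge N^{-CLn}$. Hence $\Gamma=CnL\log N$ is a budget, and $\Gamma=o(H)$.

Fix inputs $x,x'$ and apply Lemma A.1 to $(1,x)$ and $(1,x')$. Comparing determinants shows that $h^{(1)}(x)$ and $h^{(1)}(x')$ span an area of at least $cH|x-x'|$. Also $|h^{(1)}|^2\le CH$, by (G1). So $|u(x)-u(x')|\ge c|x-x'|$, except with probability $2e^{-cH}$.

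Apply this to two fixed interior points. Then (G3) gives $cN$ nonlinear units, except with a further probability $e^{-cN}$.

Apply it also to all pairs of design points, which are $n^{-3}$-separated with probability tending to one. The whole design is then a $cn^{-4}$-chain. By Lemma A.2, $\Sigma$ has at least $n/2$ eigenvalues above $1$.

The exceptional events have total prior probability below $e^{-3\Gamma}$, so both conclusions hold a posteriori. Given the hidden layers, the posterior of $(f(X_i))_i$ is Gaussian with covariance $\Sigma(I+\Sigma)^{-1}$, which has at least $n/2$ eigenvalues above $1/2$. By Anderson's inequality, any ball of squared radius $n/8$ has mass at most $\mathbb P(\chi^2_{\lceil n/2\rceil}\le n/4)\to0$. ∎

## 5 Conclusion and future work

A dense Gaussian prior can have a very sparse posterior. With a narrow first layer and a few layers to spare, a network of any polynomial width reduces itself to a small nonlinear circuit. The reduction strengthens with depth and disappears when the first layer is much wider than the sample.

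Several questions remain. On Hölder classes we prove sparsity for the ordinary posterior, but the near-minimax rate only for fractional posteriors. The gap between $s$ and $s^2$ in Section 4.1 is open. The proofs use ReLU and a variance that does not shrink with the width, and they do not cover variances of order $1/N$. Finally, the results concern the exact posterior. Whether a practical sampler finds these sparse networks is a separate problem.

## A Additional technical results

**Proof of Lemma 3.1.** Condition on the design and put $\Delta=(f(X_i)-f_0(X_i))_i$. The likelihood ratio is $\exp(\xi\cdot\Delta-|\Delta|^2/2)$. Let $\bar\Delta$ be the prior mean of $\Delta$ given $|\Delta|^2\le\Gamma$. Jensen's inequality gives $\log Z\ge-\Gamma+\xi\cdot\bar\Delta-\Gamma/2$. Since $|\bar\Delta|^2\le\Gamma$, we have $Z\ge e^{-2\Gamma}$ except with probability $e^{-\Gamma/8}$. The likelihood ratio has expectation one, so (a) follows from Markov's inequality.

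For (b), the event $\{|\xi|^2\le n+4\sqrt{n\Gamma}\}$ has probability tending to one. The expectation of the likelihood ratio on this event is $\mathbb P(|\xi+\Delta|^2\le n+4\sqrt{n\Gamma})$. Except with probability $2e^{-3\Gamma}$,

$$|\xi+\Delta|^2\ge n-2\sqrt{3n\Gamma}-2\sqrt{6\Gamma}\,|\Delta|+|\Delta|^2\ge n+\tfrac12|\Delta|^2-16\sqrt{n\Gamma}.$$

So this expectation is at most $2e^{-3\Gamma}$ when $|\Delta|^2>40\sqrt{n\Gamma}$. We conclude as in (a). ∎

**Lemma A.1 (Amplification).** *Let $v_1,\dots,v_k$ have Gram matrix $G$, and let $W$ have $r\ge Ck$ rows with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Except with probability $e^{-cr}$, the Gram matrix $G'$ of the vectors $\phi(Wv_i)$ satisfies $G'\succeq(\sigma^2r/64)\,G$.*

*Proof.* For a row $w$, let $y(w)=(\phi(w\cdot v_i))_i$. For $a\in\mathbb R^k$,

$$a\cdot y(w)-a\cdot y(-w)=w\cdot\textstyle\sum_ia_iv_i$$

is centered Gaussian with standard deviation $s_a=\sigma\sqrt{a^{\top}Ga}$. Its absolute value is at least $s_a/2$ with probability above $0.6$. By symmetry, $\mathbb P(|a\cdot y(w)|\ge s_a/4)\ge0.3$.

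The sets $\{y:|a\cdot y|\ge s\}$ have VC dimension $O(k)$. By the Vapnik–Chervonenkis inequality, except with probability $e^{-cr}$, every $a$ has at least $r/4$ rows with $|a\cdot y(w)|\ge s_a/4$. Hence $a^{\top}G'a\ge rs_a^2/64$. ∎

**Lemma A.2 (Chains create variance).** *Fix the first layer and a $\zeta$-chain $x_1,\dots,x_k$, with $k\ge2$, $N\ge Ck$ and $N\zeta\ge C\log^2N$. Except with probability $2e^{-cNk\zeta/\log N}+Le^{-cN}$, the covariance of $(f(x_i))_i$ given the hidden layers has at least $k/2$ eigenvalues above $c\kappa^{L-1}\zeta^3/\log^4N$.*

*Proof.* Write $u_i=u(x_i)$, and $y(w)=(\phi(w\cdot u_i))_i$ for a standard Gaussian vector $w$. Put

$$\rho=\frac{\zeta}{12(1+\log k)},\qquad\gamma=\frac\rho{32},\qquad q=\frac{k\rho}{216}.$$

*1. One unit.* We claim that $\mathbb P(|Py(w)|\ge\gamma)\ge q$ for every orthogonal projector $P$ of rank at least $k/2$.

At least $k/3$ indices satisfy $|Pe_i|\ge1/2$. Fix one, and write $w=z+\lambda u_i$ with $z\perp u_i$. The $u_j$ have nonnegative coordinates, so $z\cdot u_j$ has standard deviation at least $|u_i-u_j|/\sqrt2$. Hence

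$$\mathbb P\big(|z\cdot u_j|\le2\rho\text{ for some }j\ne i\big)\le\sum_{j\ne i}\frac{3\rho}{\zeta|i-j|}\le\frac12.$$

Fix $z$ outside this event. For $|\lambda|\le\rho$ we have $|w\cdot u_j|>\rho$ for all $j\ne i$. So $y_\lambda=y(z+\lambda u_i)$ is an affine function of $\lambda$ plus $\phi(\lambda)e_i$. For $\lambda\in[\rho/2,\rho]$ this gives

$$y_\lambda+y_{-\lambda}-y_{\lambda/2}-y_{-\lambda/2}=\tfrac\lambda2e_i,$$

and one of the four vectors has $|Py|\ge\gamma$.

Let $T=\{\lambda\in[-\rho,\rho]:|Py_\lambda|\ge\gamma\}$. The sets $\pm T$ and $\pm2T$ cover $[\rho/2,\rho]$, so $T$ has length at least $\rho/12$. The density of $\lambda$ exceeds $1/3$ on $T$. The event

$$\{|w\cdot u_i|\le\rho,\ \ |w\cdot u_j|>\rho\text{ for all }j\ne i,\ \ |Py(w)|\ge\gamma\}$$

thus has probability at least $\rho/72$. These events are disjoint for different $i$, which proves the claim.

*2. The second layer.* Let $y_1,\dots,y_N$ come from the rows of $W^{(2)}/\sigma$, and put $G_j=\sum_{r\le j}y_ry_r^{\top}$. Let $P_j$ project on eigenvectors for the $\lceil k/2\rceil$ smallest eigenvalues of $G_{j-1}$. By Step 1 and the Chernoff bound, $|P_jy_j|\ge\gamma$ for at least $Nq/2$ indices $j$, except with probability $e^{-Nq/8}$. By (G1), $\operatorname{tr}G_N\le16kN$ except with probability $e^{-N}$.

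Put $s=Nq\gamma^2/(40k\log N)$. The hypothesis on $N\zeta$ gives $s\ge\gamma^2\ge N^{-2}$. Suppose that $G_N$ has fewer than $k/2$ eigenvalues at least $s$. Then so does every $G_j$, and

$$\frac{\det(sI+G_j)}{\det(sI+G_{j-1})}=1+y_j^{\top}(sI+G_{j-1})^{-1}y_j\ge1+\frac{|P_jy_j|^2}{2s}.$$

This gives $\log\det(I+G_N/s)\ge Nq\gamma^2/(8s)=5k\log N$. The trace bound gives $\log\det(I+G_N/s)\le k\log(1+16N^3)\le4k\log N$, a contradiction. So $G_N$ has at least $k/2$ eigenvalues at least $s\ge cN\zeta^3/\log^4N$.

*3. Later layers.* The Gram matrix of the $h^{(2)}(x_i)$ dominates $\sigma^2UG_NU$, where $U=\operatorname{diag}(|h^{(1)}(x_i)|)\succeq I$. The ordered eigenvalues of $UG_NU$ are at least those of $G_N$. By Lemma A.1, each of the other $L-2$ layers multiplies the lower bound by $\kappa$. The covariance of the output is $\sigma^2$ times the last Gram matrix. ∎

**Lemma A.3 (No chain implies a narrow cone).** *Let $t$ and $p$ be as in Theorem 3.3, and $k=\lceil8t\rceil$. With probability tending to one, the design has the following property. For every first layer with $|h^{(1)}|\le B$ on the cube and no $\zeta$-chain of $k$ design points,*

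$$\operatorname{diam}u(I(p))\le8d\sqrt H\,B^2k\zeta.$$

*If in addition $8dB^2k\zeta\le1/2$, then $\operatorname{diam}u(I(p))\le128d(H+1)^{3/2}k\zeta$.*

*Proof.* Put $v=(\log n)^2/n$ and $p_0=2kv$. For large $n$ we have $p\ge p_0+\operatorname{vol}(I(p_0)^c)$. Consider the intersections of the cube, or of $I(p_0)$, with at most three half-spaces. They form a class of bounded VC dimension. By the $\varepsilon$-net theorem, with probability tending to one, each of them with volume at least $v$ contains a design point. Assume this, and write $h=h^{(1)}$.

*1. Slicing.* Let $Q$ be the cube or $I(p_0)$, intersected with at most one half-space, with $\operatorname{vol}Q\ge p_0$. Let $r=\psi_1/\psi_2$ be a ratio of affine functions, with $0<\sup_Q\psi_2\le4\inf_Q\psi_2$, and let $\omega>0$ be its oscillation on $Q$. We claim that there are design points $x_1,\dots,x_k\in Q$ with

$$|r(x_i)-r(x_j)|\ge\frac{\omega|i-j|}{8dk}. \tag{7}$$

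A convex body contains the double cone over each of its hyperplane sections. So, under the uniform law on $Q$, an affine function with oscillation $\omega'$ has density at most $d/\omega'$. For $b$ in the range of $r$, the affine function $\psi_1-b\psi_2$ has oscillation at least $\omega\inf\psi_2$. On the slab $\{b\le r\le b+s\}$ it lies in $[0,s\sup\psi_2]$. That slab therefore occupies a fraction at most $4ds/\omega$ of $Q$.

Cut $Q$ into $2k$ such slabs of equal volume. Each contains a design point and has $s\ge\omega/(8dk)$. Taking one point from every second slab gives (7).

We use two more facts. First, a half-space that contains $x\in I(p')$ contains a box spanned by $x$ and a vertex of the cube, so it cuts volume more than $p'$ from the cube. Second, a $2\times2$ minor is bounded by the area that the two vectors span, so

$$|h_j(x)h_m(x')-h_j(x')h_m(x)|\le|h(x)|\,|h(x')|\,|u(x)-u(x')|. \tag{8}$$

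*2. First bound.* Let unit $j$ be active somewhere on $I(p_0)$. Apply Step 1 to $r=h_j$ on the part of the cube where $h_j>0$. By continuity, its oscillation there equals its oscillation on the cube. By (7) and (8) with $m=0$, the resulting points form an $\omega/(8dkB^2)$-chain. Hence $\omega\le8dB^2k\zeta$.

The other units vanish on $I(p_0)$. Normalization is 1-Lipschitz outside the unit ball, so the first bound follows.

*3. Second bound.* Now every $h_j$ oscillates by at most $1/2$ on $I(p_0)$. Let $h_m$ be the largest coordinate of $h$ at the center of the cube, with value $M\ge1$. On $I(p_0)$, the function $h_m$ is affine with values in $[M/2,2M]$, and $|h|\le2M\sqrt{H+1}$. For $r_j=h_j/h_m$, inequality (8) gives

$$|u(x)-u(x')|\ge\frac{|r_j(x)-r_j(x')|}{16(H+1)}.$$

If $h_j$ is positive somewhere on $I(p)$, then $Q=I(p_0)\cap\{h_j>0\}$ has volume at least $p_0$. By Step 1 and the absence of a chain, $r_j$ oscillates by at most $128d(H+1)k\zeta$ on $Q$, and hence on $I(p_0)$. The other $r_j$ vanish on $I(p)$. Finally, $u$ is the normalization of the vector $(r_j)_{0\le j\le H}$, whose norm is at least one. ∎

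For the next two lemmas, define maps on $\mathbb R^{H+1}$ by $F_1(v)=v$ and $F_{\ell+1}(v)=(v_0,\phi(W^{(\ell+1)}F_\ell(v)))$. By homogeneity, $h^{(\ell)}(x)=|h^{(1)}(x)|\,F_\ell(u(x))$.

**Lemma A.4 (A narrow cone meets few kinks).** *Fix a unit vector $e\in\mathbb R^{H+1}$, $\eta>0$ and $t\ge1$. Except with probability $5Le^{-t}$, at most $CL^4(N\eta\sqrt H+H+t)\log N$ units in layers $2,\dots,L$ change sign as $v$ ranges over the ball $|v-e|\le\eta$.*

*Proof.* Let $s=\lceil60N\eta\sqrt{H+1}+H+1+2t\rceil$. We may assume $L^3s\log N\le cN$ for a small $c$, since otherwise the bound exceeds the number of units.

We prove two statements by induction on $\ell$. Each of the layers $2,\dots,\ell$ has at most $s$ units that change sign. On the ball, $F_\ell$ is Lipschitz with constant $(1+1/L)^{\ell-1}|F_\ell(e)|>0$.

Condition on layers up to $\ell$ with these properties. Every coordinate of $F_\ell$ is linear in $v$ and in the units that change sign. So the image of the ball spans a subspace $E$ of dimension at most $2Ls$.

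*Sign changes.* Write $F_\ell(v)=|F_\ell(e)|\,(a+\Delta(v))$, where $|a|=1$ and $\Delta(e)=0$. Then $\Delta$ is 3-Lipschitz and $|\Delta|\le1/2$. Decompose a new row as $w=z+\lambda a$ with $z\perp a$. Its unit can change sign only if $|\lambda|\le2\sup_v|z\cdot\Delta(v)|$.

By the Sudakov–Fernique inequality, this supremum has mean at most $6\sigma\eta\sqrt{H+1}$. So each unit changes sign with probability at most $10\eta\sqrt{H+1}$. By the Chernoff bound, the set $J$ of these units has size at most $s$, except with probability $2^{-s}\le e^{-t}$.

*Lipschitz constant.* Let $W_+$ consist of the $N_+$ rows with $w\cdot a>0$. Units outside both $W_+$ and $J$ vanish on the ball. Apply (G1), (G2) and a union bound over all sets of $s$ rows. Except with probability $4e^{-t}$, the following hold:

- $N_+\ge N/4$;
- the singular values of $W_+$ on $E$ are within $C\sqrt{Ls}$ of $\sigma\sqrt{N_+}$;
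- any $s$ rows have operator norm at most $C\sqrt{Ls\log N}$ on $E$.

The Lipschitz constant is therefore multiplied by at most $\sigma\sqrt{N_+}+C\sqrt{Ls\log N}$. The norm at $e$ is multiplied by at least $\sigma\sqrt{N_+}-C\sqrt{Ls}$. The ratio is at most $1+C\sqrt{Ls\log N/N}\le1+1/L$, which completes the induction. ∎

**Lemma A.5 (Linearization error).** *Let $L\le3$. Fix unit vectors $e,u_1,\dots,u_{n'}$, with $n'\le N$ and $|u_i-e|\le\eta$. Let $\log N\le t\le\min(N\eta,cN)$. Except with probability $e^{-t}$, some linear map $\Lambda$, depending only on $e$ and the hidden layers, satisfies*

$$|F_L(u_i)-\Lambda u_i|\le C\sqrt{tN^{L-1}\eta^3}\qquad\text{for all }i.$$

*Proof.* Let $\Lambda$ be the network with each ReLU frozen in the state it has at $e$. By (G1) and Lemma A.1 with $k=1$, we may assume $\|W^{(\ell)}\|\le C\sqrt N$ and $|F_\ell(e)|\ge cN^{(\ell-1)/2}$. Then $|F_\ell(u_i)-F_\ell(e)|\le CN^{(\ell-1)/2}\eta$, and the angle between these two vectors is at most $C\eta$.

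By (G3), at most $CN\eta$ units of layer $\ell+1$ have different states at $u_i$ and $e$. Freezing one of them changes it by at most

$$|w\cdot(F_\ell(u_i)-F_\ell(e))|\le C\sqrt t\,N^{(\ell-1)/2}\eta.$$

These are $O(N^2)$ statements, each failing with probability at most $e^{-4t}$. So the error created in layer $\ell+1$ has norm at most $C\sqrt{tN^\ell\eta^3}$. Each later layer multiplies it by at most $C\sqrt N$. ∎

**Lemma A.6 (Budget at depths two and three).** *Under the assumptions of Theorem 4.1 with $L\le3$, there is a budget $\Gamma=\tilde O(n^{(d+3)/(d+5)})$.*

*Proof.* Write $f_0(x)=\sum_ra_r\phi(c_r\cdot(1,x))$, a finite sum with $|c_r|_1\le1$. The constant term is a multiple of $\phi(1)$. Put $\varepsilon=n^{-1/(d+5)}$ and define $\tau$ by $N^{L-1}\tau^3=\varepsilon^2$.

Impose the first-layer event from the proof of Theorem 3.2, with this $\tau$. It has probability at least $N^{-C}$. On it, $M_1^{\top}M_1\succeq\tau^2I$ and $\det(M_1^{\top}M_1)\le C\tau^{2d}$.

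*Approximation.* A second-layer row satisfies $|M_1^{\top}w/\tau-c_r|_\infty\le\varepsilon$ with probability at least $c\tau\varepsilon^{d+1}$. With probability tending to one, there are at least $cN\tau\varepsilon^{d+1}$ such rows for each $r$. Averaging their units gives a vector $b$ with

$$\|b\cdot h^{(2)}-f_0\|_\infty\le C\varepsilon,\qquad|b|^2\le C/(N\tau^3\varepsilon^{d+1}).$$

If $L=2$, put $b'=b$. If $L=3$, apply Lemma A.1 at the design points. The domination of Gram matrices yields $b'$ with $|b'|^2\le|b|^2/\kappa$ and $b'\cdot h^{(3)}=b\cdot h^{(2)}$ at these points. In both cases $|b'|^2\le C\varepsilon^{-d-3}$.

*Centered ball.* Apply Lemma A.5 with $e=u(0)$, $\eta=C\tau$ and $t=\log N$. Every $h^{(L)}(X_i)$ is then within $C\varepsilon\sqrt{\log N}$ of the range $E$ of $\Lambda$, which has dimension at most $H+1$. By (G1) we may also assume $|h^{(L)}(X_i)|\le CN$.

The event $|P_Ew^{\rm out}|\le N^{-2}$ has probability at least $N^{-C}$. Independently of it, the component of $w^{\rm out}$ orthogonal to $E$ contributes a function whose squared norm $\|\cdot\|_X^2$ has mean at most $Cn\varepsilon^2\log N$. By Markov's inequality, the symmetric set $\{w^{\rm out}:\|f\|_X^2\le Cn\varepsilon^2\log N\}$ has probability at least $N^{-C}$.

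*Shift.* Translating a symmetric set by $b'$ multiplies its Gaussian probability by at least $e^{-|b'|^2/(2\sigma^2)}$. Hence

$$\Pi\big(\|f-f_0\|_X^2\le Cn\varepsilon^2\log N\big)\ge N^{-C}\exp(-C\varepsilon^{-d-3}).$$

Since $n\varepsilon^2=\varepsilon^{-d-3}=n^{(d+3)/(d+5)}$, the lemma follows. ∎
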